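# When Is Constant Step-Size Double Q-Learning Stable? The Exact Critical Discount Factor and Its Asymmetric Counterpart

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Q-learning keeps two tables and tosses a coin to decide which one to update. A recent finite-time bound for its constant step-size version assumes that an associated matrix family has joint spectral radius (JSR) below one, which can fail already at discount factor $1/3$. We replace this assumption by an exact one. For every coin, an explicit scalar equation determines a critical discount factor $\gamma_c$. Below $\gamma_c$, a finite-time bound holds for every finite Markov decision process under i.i.d., Markovian or adaptive sampling, with constants that depend only on the discount factor and the coin. Above $\gamma_c$, there are a deterministic problem and a periodic sampling schedule on which the error stays bounded away from zero for exponentially many steps. For asymmetric tracking double Q-learning with step-size ratio $\tau$, the threshold is $1/(1+\tau^{\tau/(1-\tau)})$. For that variant, the range of our bound is sharp even under i.i.d. sampling.

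## 1 Introduction

Q-learning (Watkins & Dayan, 1992) bootstraps from the largest of several noisy estimates and therefore tends to overestimate. Double Q-learning (van Hasselt, 2010) lets one table choose the next action and another evaluate it. A coin with probabilities $(p_1,p_2)$ decides which table is updated.

Anonymous (2027) recently wrote the constant step-size recursion as a switched linear system. Their main result, Theorem 2, gives a finite-time bound with an $O(\sqrt\alpha)$ noise floor for step-size $\alpha$, provided the switching family has JSR below one. This condition involves exponentially many matrices built from the unknown transition kernel, and its failure does not show that the algorithm is unstable.

The switching family forgets that the selected action is greedy. We keep this information by following, for each state–action pair, the point of the plane formed by its two errors. Stability on all Markov decision processes (MDPs) then reduces to a question about one planar convex set, which we compute.

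Our contributions are as follows. First, we determine the critical discount factor $\gamma_c$ for every coin. Second, for $\gamma<\gamma_c$ we prove a finite-time bound with no JSR hypothesis and no independence assumption on the sampled pairs. Its noise floor depends only logarithmically on the time needed to visit a pair. Third, we show that for $\gamma>\gamma_c$ the stochastic algorithm itself can fail. Fourth, on every instance satisfying the JSR hypothesis, we remove the factor $|\mathcal S||\mathcal A|$ from the earlier noise floor, up to a logarithm. Finally, we find the exact threshold of both tracking variants of Anonymous (2027).

## 2 Related Works

The convergence argument of van Hasselt (2010) uses a fair coin to make the difference between the tables contract. Xiong et al. (2020) and Zhao et al. (2021) made this argument quantitative, the latter with complexity of order $(1-\gamma)^{-7}\varepsilon^{-2}$. Na & Lee (2026) analyze a variant that updates both tables at once. These works treat the tables symmetrically, and we do not try to improve their dependence on $1-\gamma$.

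The closest work is Anonymous (2027), which builds on the switching theory of Lee (2026). It allows unequal coins, introduces the tracking variants, and exhibits an unstable mode. It does not prove that the nonlinear recursion fails.

Several of our tools are borrowed. Gauges of invariant convex sets are standard Lyapunov functions (Blanchini, 1999), and our tight certificates play the role of extremal norms (Jungers, 2009). Subtracting a filtered noise sequence goes back at least to Tsitsiklis (1994). Concentration along the visits of each pair is used, for example, by Peng (2026). A deterministic ring with an unfavorable update order appears in the policy iteration counterexamples of Williams & Baird (1993).

## 3 Preliminaries

### 3.1 Notation

The norm $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is the all-ones vector, and $z^1,z^2$ are the components of $z\in\mathbb R^2$.

We use three facts from Rockafellar (1970, Sections 6 and 13). A closed convex set is determined by its support function. A convex set contains the interior of its closure. The relative interior of a sum of convex sets is the sum of their relative interiors.

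We also use Azuma's inequality in maximal form. A martingale started at zero, with increments in predictable intervals of deterministic lengths $l_j$, ever exceeds $t>0$ with probability at most $\exp(-2t^2/\sum_j l_j^2)$.

### 3.2 Discounted Markov decision processes

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, kernel $P$, rewards bounded in absolute value by $R_{\max}$, and discount factor $\gamma\in(0,1)$. Its optimal value functions are $Q^*$ and $V^*$. The *gap* of a pair is $g(s,a)=V^*(s)-Q^*(s,a)$. We write $\pi_Q$ for a greedy policy of $Q$, with any measurable tie-breaking rule.

### 3.3 Assumption and definitions

Iteration $k$ uses a pair $i_k=(s_k,a_k)$, a next state $s_k'$, the reward $r_{k+1}=r(s_k,a_k,s_k')$, and a coin $J_k$. Let $\mathcal F_k$ be the history before this iteration.

**Assumption 1.** The initial tables are deterministic and $\alpha\in(0,1)$. Given $\mathcal F_k$ and $i_k$, the variables $s_k'\sim P(\cdot\mid i_k)$ and $J_k\sim(p_1,p_2)$ are independent. There is an integer $h$ such that, for all $i$ and $k$,
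$$\mathbb P\big(i\in\{i_k,\dots,i_{k+h-1}\}\mid\mathcal F_k\big)\ge 1/2 .$$

Summing over $i$ gives $|\mathcal S||\mathcal A|\le2h$. If every pair always has conditional probability at least $d_{\min}$, one can take $h=\lceil1/d_{\min}\rceil$. This includes the i.i.d. model of Anonymous (2027). An irreducible state–action chain also satisfies the assumption. We put
$$\mathcal E_k=\max_{j=1,2}\|Q^j_k-Q^*\|,\qquad B_0=\max\Big\{\|Q_0^1\|,\|Q_0^2\|,\frac{R_{\max}}{1-\gamma}\Big\}.$$

## 4 Double Q-learning

By symmetry, assume $p_1\ge p_2>0$. When $J_k=j$, the only entry that changes is
$$Q^j_{k+1}(i_k)=(1-\alpha)Q^j_k(i_k)+\alpha\big[r_{k+1}+\gamma Q_k^{3-j}(s_k',\pi_{Q^j_k}(s_k'))\big].\tag{1}$$

### 4.1 The switching-system bound

We recall the result to be improved. Suppose the pairs are i.i.d. with law $d$, and let $D=\operatorname{diag}(d)$ and $d_{\max}=\max_id(i)$. Let $x_k=(e_k^1,e_k^2)$, where $e_k^j=Q_k^j-Q^*$.

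Anonymous (2027, Theorem 1 and Lemma 3) show that $x_{k+1}=H_kx_k+\alpha w_k$. Here $\alpha w_k$ is the centered update, and $H_k$ is a convex combination of the modes
$$e^j\mapsto e^j+\alpha p_jD\big\{\gamma P[(\Pi^{\nu_j}-\Pi^{\pi_j})e^j+\Pi^{\pi_j}e^{3-j}]-e^j\big\},\qquad j=1,2.$$
The $\pi_j,\nu_j$ are arbitrary deterministic policies, and $(\Pi^\pi e)(s)=e(s,\pi(s))$.

Suppose this family has JSR below one at some step-size $\bar\alpha$. Their Lemma 8 then gives constants $K_J,c_J$ such that, for $\alpha\le\bar\alpha$, products of $l$ such convex combinations have norm at most $K_J(1-c_J\alpha)^l$. Their Theorem 2 bounds $\mathbb E\mathcal E_k$ by decaying terms plus
$$2|\mathcal S||\mathcal A|K_J\Big(1+\frac{6\gamma p_1d_{\max}K_J}{c_J}\Big)\sqrt{\frac{\alpha W_{\max}}{c_J}},\qquad W_{\max}=(R_{\max}+(1+\gamma)B_0)^2.\tag{2}$$

**Example 1.** Let $\mathcal S=\mathcal A=\{\pm1\}$, and let action $a$ lead to state $a$. Take $\nu_j(s)=s$ and $\pi_j(s)=-s$. Conjugate this mode by the diagonal matrix with sign $a$ at $(s,a)$ in table 1 and sign $-a$ in table 2. The result is nonnegative, with row sums $1+\alpha p_jd(s,a)(3\gamma-1)$. Hence the JSR hypothesis fails for every $\gamma\ge1/3$, every coin and every $d$.

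### 4.2 Planar representation

The *deficit* of a pair is
$$z_k(i)=\big(Q^*(i)-Q_k^1(i),\,Q^*(i)-Q_k^2(i)\big).$$
A *menu* is a finite list of gaps and deficits $(g_a,z_a)$ with $\min_ag_a=0$. The actions of each state form a menu.

Call $\zeta_a=z_a+g_a\mathbf 1$ the *level* of action $a$. Since $Q^j(s,a)=V^*(s)-\zeta_a^j$, table $j$ selects a minimizer $a_j$ of $\zeta^j_a$. The *output* of the menu is
$$v=(v^1,v^2)=(\zeta^2_{a_1},\zeta^1_{a_2}).\tag{3}$$
Scaling all gaps and deficits by a positive number scales the output. Adding $t\mathbf 1$ to all deficits adds $t\mathbf 1$ to the output.

A menu is *strict* if the minimizers used in its output are unique and some zero-gap action, the *reserve*, is not among them.

**Lemma 1.** *Let $v_k(s)$ be the output of state $s$, and define the input $u_k(i)=\gamma\sum_{s'}P(s'\mid i)v_k(s')$. With $A=B=\operatorname{diag}(p_1,p_2)$,*
$$z_{k+1}(i_k)=z_k(i_k)+\alpha\big[Bu_k(i_k)-Az_k(i_k)\big]+\alpha\xi_k,\tag{4}$$
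*where $\mathbb E[\xi_k\mid\mathcal F_k,i_k]=0$ and $\|\xi_k\|\le4B_0$. All deficits and outputs have norm at most $2B_0$.*

See Appendix A.1 for the proof. The flow associated with (4) is
$$\Phi_t(z,u)=e^{-At}z+\int_0^te^{-As}Bu\,ds .$$
Put $\eta(t)=e^{-At}\mathbf 1$, and define the *lag* $\theta=\max_{t\ge0}(\eta^2(t)-\eta^1(t))$. Our general arguments use only the following properties, which also hold for the tracking variants:

**(P)** $A$ has positive eigenvalues, $e^{-At}$ and $B$ are entrywise nonnegative, $A\mathbf 1=B\mathbf 1$, and $\|\eta(t)\|<1$ for $t>0$.

## 5 Invariant-Set Stability Condition

For a compact convex set $U$ of inputs, let $\mathcal R(U)$ be the closure of the set of integrals $\int_0^\infty e^{-At}Bu(t)\,dt$. Here $u$ ranges over $U$-valued step functions with finitely many steps.

The set $\mathcal R(U)$ is compact and convex, and $\mathcal R(U+t\mathbf 1)=\mathcal R(U)+t\mathbf 1$. Concatenating inputs shows that $\Phi_t(z,u)\in\mathcal R(U)$ whenever $z\in\mathcal R(U)$ and $u\in U$.

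**Definition 1.** A compact convex set $U_0\ni0$ is a *certificate* for $\gamma_0\in(0,1)$ if, with $K_0=\mathcal R(U_0)$:

- **(C1)** for some $t_0>0$, we have $t_0\mathbf 1\in\operatorname{int}U_0$ and $t_0\mathbf 1\in\operatorname{int}K_0$;
- **(C2)** $\gamma_0v\in U_0$ for every output $v$ of a menu with deficits in $K_0$.

It is *tight* if, in addition:

- **(C3)** every point of $\operatorname{int}U_0$ equals $\gamma_0v$ for the output $v$ of a strict menu with deficits in $\operatorname{int}K_0$.

For $p_1>p_2$, set
$$b=p_1-p_2,\qquad m=p_2/b,\qquad q=(p_2/p_1)^m.$$
The lag is then $\theta=q/(m+1)$. For $\gamma\in(0,1)$, let $\lambda$ be the positive root of $\lambda(\lambda+1)=(1-\gamma^2)m(m+1)$, and put
$$X=\frac{\gamma}{1-\gamma},\qquad \mu=\frac{m\lambda}{m+1+\lambda},$$
$$\Gamma(\gamma)=\gamma^2\Big[1+(X-\mu)\big(b(1+q^2)+X\theta^2\big)\Big].\tag{5}$$

**Proposition 1.** *If $p_1=p_2$, every $\gamma_0\in(0,1)$ has a certificate. If $p_1>p_2$, every solution $\gamma_0\in(0,1)$ of $\Gamma(\gamma_0)=1$ has a tight certificate.*

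Appendix A.2 constructs these sets.

## 6 Finite-Time Bound via an Invariant-Set Lyapunov Function

**Theorem 1.** *For $p_1>p_2$, the equation $\Gamma(\gamma)=1$ has exactly one solution $\gamma_c\in(0,1)$. For $p_1=p_2$, put $\gamma_c=1$.*

*(a) Let $\gamma<\gamma_c$. There are $C,c>0$, depending only on $\gamma$ and $p_1$, such that on every finite MDP, under Assumption 1, for all $k\ge0$,*
$$\mathbb E\,\mathcal E_k\le Ce^{-c\alpha k/h}\,\mathcal E_0+CB_0\sqrt{\alpha\log(4h)}.\tag{6}$$

*(b) Let $\gamma_c<\gamma<1$. There are a finite deterministic MDP, initial tables, a pair $i_*$, and constants $d_0,\alpha_0,C,c>0$ with the following property. For every $\alpha\le\alpha_0$ there is a deterministic periodic sequence of distributions $d_k$, with all entries at least $d_0$, such that under independent sampling $i_k\sim d_k$, for all $k$,*
$$\mathbb P\Big(\max_{j=1,2}Q^j_l(i_*)\le Q^*(i_*)-2\ \text{ for all }l\le k\Big)\ge1-Cke^{-c/\alpha}.\tag{7}$$

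In part (b), $h=\lceil1/d_0\rceil$ does not depend on $\alpha$. Taking $k=\lceil\alpha^{-2}\rceil$ and $\alpha\to0$ shows that (6) fails there, even with constants that depend on the MDP.

Some rounded values of the threshold are:

| $p_1$ | 0.5 | 0.55 | 0.6 | 2/3 | 0.75 | 0.91 |
|---|---|---|---|---|---|---|
| $\gamma_c$ | 1 | 0.824 | 0.753 | 0.690 | 0.632 | 0.549 |

The threshold always exceeds $1/2$ and tends to $1/2$ as $p_1\to1$. Near the fair coin, $1-\gamma_c\sim(2b^2)^{1/3}$. Appendix A.5 derives these facts and the theorem from Proposition 1 and the next two lemmas. Both lemmas apply to any recursion that satisfies (P) and the conclusions of Lemma 1.

**Lemma 2.** *If $\gamma_0$ has a certificate and $\gamma<\gamma_0$, then (6) holds, with constants depending only on $\gamma,\gamma_0,A,B$ and the certificate.*

**Lemma 3.** *If $\theta>0$, $\gamma_0$ has a tight certificate and $\gamma_0<\gamma<1$, then the conclusion of Theorem 1(b) holds.*

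These are proved in Appendices A.3 and A.4.

A particular MDP may satisfy the JSR hypothesis even when $\gamma\ge\gamma_c$. The earlier bound improves on such instances too.

**Proposition 2.** *Under the i.i.d. model and JSR hypothesis of Section 4.1, for all $\alpha\le\bar\alpha$ and $k\ge0$,*
$$\mathbb E\,\mathcal E_k\le K_J(1-c_J\alpha)^k\mathcal E_0+2\Big(1+\frac{3\gamma p_1d_{\max}K_J}{c_J}\Big)\sqrt{\alpha W_{\max}\log(4|\mathcal S||\mathcal A|)}.$$

Thus the factor $|\mathcal S||\mathcal A|K_J/\sqrt{c_J}$ in (2) becomes $\sqrt{\log(4|\mathcal S||\mathcal A|)}$. Appendix A.6 contains the proof.

## 7 Asymmetric Tracking Double Q-learning

The algorithm AT-DQ of Anonymous (2027) applies (1) with $j=1$ at every iteration and also sets
$$Q^2_{k+1}(i_k)=Q^2_k(i_k)+\tau\alpha\big(Q^1_k(i_k)-Q^2_k(i_k)\big).$$
Their variant AGT-DQ differs only in bootstrapping from $Q_k^1(s_k',\pi_{Q_k^2}(s_k'))$. We assume $\tau>0$ and $\tau\alpha\le1$.

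Their guarantee for AT-DQ (Proposition 2 and Theorem 3 there) requires
$$\tau>\gamma\Big(\frac{d_{\max}}{d_{\min}}+\frac{(1+\gamma)d_{\max}^2}{(1-\gamma)d_{\min}^2}\Big),\tag{8}$$
and their guarantee for AGT-DQ requires twice as much. The exact condition does not involve $d$.

**Theorem 2.** *Let $\theta=\tau^{\tau/(1-\tau)}$, with $\theta=1/e$ at $\tau=1$, and let $\gamma_c=1/(1+\theta)$.*

*(a) If $\gamma<\gamma_c$, both variants satisfy (6) under Assumption 1, with constants depending only on $\gamma$ and $\tau$.*

*(b) If $\gamma>\gamma_c$, the conclusion of Theorem 1(b) holds for each variant.*

*(c) If $\gamma>\gamma_c$, then for every $L$ there are a finite MDP, a fixed positive distribution $d$, initial tables and $t>0$ such that AT-DQ with i.i.d. sampling satisfies*
$$\liminf_{\alpha\to0}\mathbb E\,\mathcal E_{\lfloor t/\alpha\rfloor}\ge L\,\mathcal E_0>0 .$$

The proof occupies Appendix B.

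Since $\theta<\min\{1,1/\tau\}$, every ratio works when $\gamma\le1/2$, and $\tau\ge\gamma/(1-\gamma)$ always suffices. The right side of (8) is at least $2\gamma/(1-\gamma)$ and is unbounded over $d$. Part (c) shows that, for AT-DQ above $\gamma_c$, the bound (6) cannot hold with MDP-independent constants even in the i.i.d. model.

## 8 Conclusion

Under Assumption 1, the worst-case stability of double Q-learning and its tracking variants is decided by explicit critical discount factors. Two questions remain open. We do not treat $\gamma=\gamma_c$. Also, our counterexamples for double Q-learning and AGT-DQ use time-varying sampling, so for a fixed i.i.d. distribution we show only that their thresholds are at least $\gamma_c$.

## A Proofs

### A.1 Proof of Lemma 1

Since $R_{\max}+\gamma B_0\le B_0$, induction keeps all table entries and targets in $[-B_0,B_0]$. By (3),
$$Q_k^{3-j}(s',\pi_{Q_k^j}(s'))=V^*(s')-v_k^j(s').$$
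The target of table $j$ therefore has conditional mean $Q^*(i_k)-u_k^j(i_k)$. This table is updated with probability $p_j$, which gives (4). The stated bounds follow from the bound on entries and targets. ∎

### A.2 Proof of Proposition 1

For $p_1=p_2$, take $U_0=\{u\in[0,1]^2:|u^1-u^2|\le1-\gamma_0\}$. Then $K_0=U_0$, and (C1) is clear. A menu with deficits in $K_0$ has
$$0\le v^1\le\zeta^1_{a_1}+1-\gamma_0\le\min\{1,v^2\}+1-\gamma_0,$$
and symmetrically for $v^2$. Since $\gamma_0(2-\gamma_0)\le1$, (C2) follows.

Now let $p_1>p_2$, and write $\gamma$ for a solution of $\Gamma=1$. Put
$$\kappa=\frac{p_1}{p_2}=\frac{m+1}{m},\quad Z=b(1+q^2)+X\theta^2,\quad \psi=\gamma[1+(X-\mu)\theta],\quad Y=X\psi .$$
We will use $b=1/(2m+1)$, $0<\lambda<m$, and
$$(m-\lambda)(m+1+\lambda)=\gamma^2m(m+1).\tag{9}$$

**Step 1: preliminary inequalities.** We claim that
$$\lambda\le X,\qquad \gamma X\le Y\le X/\gamma.\tag{10}$$
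The equation $\Gamma=1$ reads $(X-\mu)Z=\gamma^{-2}-1$. Thus $X>\mu$ and $\psi>\gamma$. Also $\theta\le2qb\le Z$, so $\gamma\psi\le\Gamma=1$. This proves the bounds on $Y$.

By (9), $\gamma^{-2}-1=(\lambda-\mu)/(m-\lambda)$. Hence $\lambda-\mu=(X-\mu)(m-\lambda)Z$. If $X<\lambda$, then
$$(m-\lambda)Z\le\frac{2(m-\lambda)}{2m+1}+\frac{(m-\lambda)\lambda}{(m+1)^2}\le\frac{2m}{2m+1}<1.$$
This gives $\lambda<X$, a contradiction.

**Step 2: a pair of integral equations.** For $r\ge0$, define successively
$$f_1(r)=\begin{cases}1+X(1-r),&r\le1,\\ r^{-\lambda},&r\ge1,\end{cases}\qquad \varphi_1(r)=\gamma\int_0^\infty p_1e^{-p_1t}f_1(re^{bt}/\kappa)\,dt,$$
$$f_2(r)=\begin{cases}\psi+Y(1-r),&r\le1,\\ \varphi_1(r),&r>1,\end{cases}\qquad \varphi_2(r)=\gamma\int_0^\infty p_2e^{-p_2t}f_2(\kappa re^{-bt})\,dt.$$
We show that
$$\varphi_1=f_2\quad\text{and}\quad\varphi_2=f_1\quad\text{on }[1,\infty).\tag{11}$$

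Substituting $\sigma=e^{bt}$ gives $\varphi_1(\kappa s)=\gamma(m+1)\int_1^\infty\sigma^{-m-2}f_1(s\sigma)\,d\sigma$. Therefore
$$\varphi_1(\kappa s)=\begin{cases}\gamma\big[1+X(1-\kappa s)+\frac{X-\mu}{m}s^{m+1}\big],&s\le1,\\[2pt] \gamma\frac{m+1}{m+1+\lambda}s^{-\lambda},&s\ge1.\end{cases}$$
Since $\kappa^{-m-1}/m=\theta$, taking $s=1/\kappa$ gives $\varphi_1(1)=\psi$. So $f_2$ is continuous, and the first identity holds.

Next,
$$\varphi_2(r)=\gamma r^{-m}\int_0^rms^{m-1}f_2(\kappa s)\,ds.$$
The integral of $ms^{m-1}(1-\kappa s)$ is $\theta$ over $[0,1/\kappa]$ and $-\theta$ over $[1/\kappa,1]$. Hence
$$\frac{\varphi_2(1)}{\gamma}=\psi(q+X\theta)+\gamma\Big[1-q-X\theta+(X-\mu)\,b\,(1-q^2/\kappa)\Big].$$
Insert the definition of $\psi$ and use $q\theta+b(1-q^2/\kappa)=b(1+q^2)$. The result is $\varphi_2(1)=\Gamma(\gamma)=1$. For $r\ge1$, (9) now yields
$$\varphi_2(r)=r^{-m}\Big[1+\frac{\gamma^2m(m+1)}{(m+1+\lambda)(m-\lambda)}(r^{m-\lambda}-1)\Big]=r^{-\lambda}.$$
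This proves (11).

By (10), $f_1$ is convex, with slopes in $[-X,0]$. Since $\int_0^\infty p_1e^{-p_1t}e^{bt}\kappa^{-1}dt=1$, the function $\varphi_1$ is convex with slopes in $[-\gamma X,0]$. By (10) again, $f_2$ is convex with slopes in $[-Y,0]$. Both $f_j$ are positive and tend to zero at infinity. Moreover, $f_1(0)=X/\gamma$ and $f_2(0)=Y/\gamma$.

**Step 3: the sets.** For $t\ge0$, let $F_j(t)=\inf_{r\ge0}\{rt+f_j(r)\}$. Define
$$V=\{v\in\mathbb R_+^2:\ v^1\le F_1(v^2),\ v^2\le F_2(v^1)\},\qquad U_0=\gamma V.$$
Each $F_j$ is concave and nondecreasing, with $F_j(0)=0$. We have $F_1=X/\gamma$ on $[X,\infty)$ and $F_2=Y/\gamma$ on $[Y,\infty)$. By concavity,
$$F_1(t)\ge\min\{t,X\}/\gamma,\qquad F_2(t)\ge\min\{t,Y\}/\gamma.\tag{12}$$

Thus $V$ is a compact convex subset of $[0,X/\gamma]\times[0,Y/\gamma]$. By (10) and (12), it contains

- the points $0$ and $(X,Y)/\gamma$;
- the points $(F_1(t),t)$ for $0\le t\le X$;
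- the points $(t,F_2(t))$ for $0\le t\le Y$.

If $-t\in[-X,0]$ is a subgradient of $f_1$ at $r$, then $F_1(t)=rt+f_1(r)$. The same reasoning applies to $f_2$. Consequently, for all $r\ge0$,
$$\max_V(v^1-rv^2)=f_1(r),\qquad\max_V(v^2-rv^1)=f_2(r).$$
Maximizing under the integral that defines $K_0=\mathcal R(U_0)$ gives
$$\max_{K_0}(z^1-rz^2)=\varphi_1(r),\qquad\max_{K_0}(z^2-rz^1)=\varphi_2(r).$$
Also $U_0\subset K_0\subset[0,X]\times[0,Y]$, where the first inclusion comes from constant inputs.

Let $K^+=K_0+\mathbb R_+\mathbf 1$. Its support function equals that of $K_0$ in directions with nonpositive component sum, and is infinite in the others. So (11) gives
$$K^+=\{z\in\mathbb R^2_+:\ z^2-rz^1\le f_1(r),\ z^1-rz^2\le f_2(r)\ \text{ for all }r\ge1\}.\tag{13}$$
In particular, $v\in V$ implies $(v^2,v^1)\in K^+$.

**Step 4: verification.** Condition (C1) follows from (12) and $U_0\subset K_0$.

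For (C2), take a menu with deficits in $K_0$. Its levels lie in $K^+$, so $v\ge0$. Let $t=\zeta^1_{a_1}$. Comparison with a zero-gap action and with $a_2$ gives $t\le\min\{X,v^2\}$. For $r\ge1$, (13) gives
$$v^1\le rt+f_1(r)\le rv^2+f_1(r).$$
For $r<1$, it gives
$$v^1\le t+1\le rv^2+(1-r)X+1=rv^2+f_1(r).$$
Thus $v^1\le F_1(v^2)$. The same argument with $Y,\psi,f_2$ gives $v^2\le F_2(v^1)$, so $v\in V$.

For (C3), let $v\in\operatorname{int}V$. Then $(v^2,v^1)\in\operatorname{int}K^+$. We claim that $(\min\{X,v^2\},v^1)\in\operatorname{int}K^+$. Only the case $v^2>X$ needs proof. There, $(X,v^1X/v^2)$ is interior because $0\in K^+$, while $(X,X/\gamma)\in K^+$. The claim follows from $v^1X/v^2\le v^1<X/\gamma$.

Hence $\operatorname{int}K^+$ contains a level $(t_1,v^1)$ with $t_1<\min\{X,v^2\}$. Symmetrically, it contains a level $(v^2,t_2)$ with $t_2<\min\{Y,v^1\}$. Since
$$\operatorname{int}K^+=\operatorname{int}K_0+(0,\infty)\mathbf 1,$$
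both levels belong to actions with deficits in $\operatorname{int}K_0$. Add a zero-gap action whose deficit lies in $\operatorname{int}K_0$ and is close to $(X,Y)$. This three-action menu is strict and has output $v$. ∎

### A.3 Proof of Lemma 2

Constants in this proof depend only on the data listed in the lemma. We may assume $\alpha\log(4h)\le1$, since otherwise (6) follows from $\mathcal E_k\le2B_0$.

**The Lyapunov function.** Let $\rho=\sqrt{\gamma/\gamma_0}$, and put
$$U=U_0-(1-\rho)t_0\mathbf 1,\qquad K=\mathcal R(U)=K_0-(1-\rho)t_0\mathbf 1 .$$
By (C1), both sets contain $0$ in their interior, and $\rho t_0\mathbf 1\in U$. If a menu has deficits in $K$, then (C2) and translation give
$$\gamma_0v\in U+(1-\gamma_0)(1-\rho)t_0\mathbf 1\subset U+\tfrac{1-\rho}{\rho}U=\rho^{-1}U .$$
By scaling and convexity, for $t\ge0$,
$$\text{all deficits lie in }tK\ \Longrightarrow\ \text{all inputs lie in }\rho tU.\tag{14}$$
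The gauge $N(z)=\inf\{t>0:z\in tK\}$ is sublinear and satisfies $c\|z\|\le N(z)\le C\|z\|$.

Choose an integer $L\ge8$ such that $N(e^{-At}z)\le\frac{1-\rho}{2}N(z)$ for all $z$ and $t\ge L/4$. Divide time into epochs of $T=h\lceil L/\alpha\rceil$ iterations. Fix one epoch, condition on the preceding history, and let $E$ be $\max_iN(z(i))$ at its start.

**The noise.** Fix a pair and number its visits from the start of the epoch. There are almost surely infinitely many. By optional sampling, the noises $\xi_{(1)},\xi_{(2)},\dots$ at these visits are martingale differences. At visit $j$, (4) reads
$$z\leftarrow\Phi_\alpha(z,u)+\alpha\xi_{(j)}+\epsilon_j,\qquad\|\epsilon_j\|\le C\alpha^2B_0.$$
Define $\omega_0=0$ and $\omega_j=e^{-\alpha A}\omega_{j-1}+\alpha\xi_{(j)}+\epsilon_j$. Let $W$ be the maximum of $N(\omega_j)$ over all pairs and all $j\le T$.

The terms $\epsilon_j$ contribute at most $C\alpha B_0$ to $W$. Cover $\{1,\dots,T\}$ by at most $Ch$ blocks of length $\lceil1/\alpha\rceil$. For $j$ in the block ending at $j'$, the remaining part of $\omega_j$ is
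$$e^{\alpha A(j'-j)}\sum_{l\le j}\alpha e^{-\alpha A(j'-l)}\xi_{(l)} .$$
The prefactor is bounded because $\alpha(j'-j)\le1$. The sum is a martingale in $j$ whose squared increment bounds total at most $C\alpha B_0^2$. Apply Azuma's inequality, take a union bound over at most $Ch^2$ choices of pair, block and signed component, and integrate the tail. This gives
$$\mathbb EW\le CB_0\sqrt{\alpha\log(4h)}.\tag{15}$$

**Pathwise invariance.** The corrected deficit $\tilde z=z-\omega$ is updated exactly by $\tilde z\leftarrow\Phi_\alpha(\tilde z,u)$. Let $\bar E=E+\rho W/(1-\rho)$, so that
$$\rho(\bar E+W)=\rho E+\frac{\rho W}{1-\rho}\le\bar E .$$
If all corrected deficits lie in $\bar EK$, then all deficits lie in $(\bar E+W)K$. By (14), all inputs then lie in $\rho(\bar E+W)U\subset\bar EU$. The next corrected deficit is therefore again in $\bar EK$. By induction, throughout the epoch,
$$\max_iN(z(i))\le E+W/(1-\rho).\tag{16}$$

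After $j$ visits, $\tilde z$ is the sum of $e^{-\alpha jA}z_{\rm start}$ and a point of $\rho(\bar E+W)K$. Suppose every pair is visited at least $L/(4\alpha)$ times. Then the value $E^+$ of $\max_iN(z(i))$ at the end of the epoch satisfies
$$E^+\le\tfrac{1+\rho}{2}E+W/(1-\rho).\tag{17}$$

**Iteration.** Apply Assumption 1 and Azuma's inequality to the $\lceil L/\alpha\rceil$ windows of length $h$. Some pair has too few visits with probability at most
$$2he^{-L/(8\alpha)}\le2he^{-1/\alpha}\le1/2.$$
Hence (15)–(17) give
$$\mathbb EE^+\le\Big(1-\frac{1-\rho}{4}\Big)E+CB_0\sqrt{\alpha\log(4h)}.$$
Iterate over complete epochs and apply (16) in the last one. Since $T\le(L+1)h/\alpha$, this proves (6). ∎

### A.4 Proof of Lemma 3

We construct an exactly periodic sequence of idealized updates, and then show that the algorithm follows it.

**Step 1: moves.** The states form a directed ring, and all actions of a state lead to its *successor*. Each action has reward $-g\le0$, and every state has an action with $g=0$. Then $V^*=0$, and the numbers $g$ are the gaps.

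A state *displays* $v$ if its menu is strict with output $v$. A *word* is a finite sequence of outputs, called its letters.

A *move* $(i,t)$, with $0<t\le\infty$, is allowed when the successor of $i$ displays some $v$. It replaces $z(i)$ by $\Phi_t(z(i),\gamma v)$ and changes nothing else. A move with $t=\infty$ is a *reset*; its result does not depend on the old deficit.

Fix the word $\Omega$ and the interval $I$ given by
$$\Omega=\gamma^{-1}(\mathbf 1,\ 2\cdot\mathbf 1,\ \mathbf 1,\ 3\cdot\mathbf 1),\qquad I=(2+\theta/2,\,2+\theta).$$
Note that $\theta\le1$.

**Step 2: a state that stores a word.** Let $w_1,\dots,w_M$ be any word with all components in $I$. If outputs are scalar, as in Appendix B, put $w_l^1=w_l^2=w_l$. Choose $2<\ell_1<\dots<\ell_M<2+\theta/2$.

Give the state a reserve action and two actions for each $l$. Call it *loaded* if the reserve has deficit $3\cdot\mathbf 1$ and the two actions numbered $l$ have levels
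$$(\ell_l,w_l^1)\qquad\text{and}\qquad(w_l^2,\ell_l).$$

With suitable gaps, the state can be loaded from any deficits while its successor displays $\Omega$ once. Indeed, a reset under the first letter followed by a move under the second gives $2\cdot\mathbf 1-\eta(t)$. A reset under the second letter followed by a move under the third gives $\mathbf 1+\eta(t)$. By continuity, each action can therefore be given a deficit in $[1,2]^2$ with any nonzero component difference in $(-\theta,\theta)$. A positive gap then produces its required level. The reserve is reset under the fourth letter.

A loaded state displays $w_1$. While its successor keeps displaying the last letter of $\Omega$, resetting the two actions numbered $l$ raises their levels above $3$. Doing so for $l=1,\dots,M-1$ makes the state display $w_2,\dots,w_M$ in turn.

Thus four letters at the successor suffice to store a word of any length.

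**Step 3: amplification.** Let $\varrho=\gamma/\gamma_0>1$. Choose $c_0\in I$ and $\sigma>0$ such that all components of points of $c_0\mathbf 1+\sigma U_0$ lie in $I$. Put
$$O_j=\gamma^jc_0\mathbf 1+\sigma\varrho^j\operatorname{int}U_0 .$$
By (C1), there is $n\ge1$ such that $O_n$ contains the letters of $\Omega$.

The integrals of step inputs with values in $\operatorname{int}U_0$ form a convex set dense in $K_0$. This set therefore contains $\operatorname{int}K_0$. Reading a step input backwards in time gives finitely many moves, the first of which is a reset. So a pair whose successor displays suitable letters of $O_j$ can be placed at any point of
$$K_{j+1}:=\gamma^{j+1}c_0\mathbf 1+\gamma\sigma\varrho^j\operatorname{int}K_0.$$
By (C3), scaling and translation, each point of $O_{j+1}$ is the output of a strict menu with deficits in $K_{j+1}$.

Given a word over $O_{j+1}$, build a state $s_{j+1}$ from the actions of one such menu per letter. To display a letter, place the actions of its menu at their prescribed deficits. Place all other actions at the deficit of that menu's reserve. Their levels are then at least the reserve's level, so they are not selected. In total, these placements require the successor $s_j$ to display one finite word over $O_j$.

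Start with $\Omega$ at $s_n$ and descend to a word over $O_0$. Let $s_0$ store that word as in Step 2. The moves are executed recursively: before each move at $s_{j+1}$, advance $s_j$ to its next letter, which changes only $s_0,\dots,s_j$.

Action sets can be given equal sizes. Extra actions at $s_0$ are copies of the reserve. Extra actions elsewhere are treated as "other actions" for every letter.

**Step 4: closing the ring.** Take two copies of the chain $s_0,\dots,s_n$. Let the successor of $s_0$ in each copy be $s_n$ in the other.

Suppose that the first $s_0$ is loaded and the second $s_n$ displays the last letter of $\Omega$. Run the first chain. Its state $s_n$ displays $\Omega$, and we use this to load the second $s_0$. The copies have now exchanged roles, so repeating the procedure completes a round.

In one round every pair is moved, its first move is a reset, and all inputs are prescribed. The final deficits therefore do not depend on the initial ones. Starting from these final deficits gives moves $(i^{(l)},t_l)$, $1\le l\le L$, and configurations $\bar z_0,\dots,\bar z_L=\bar z_0$.

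Let $i_*$ be the reserve of the first $s_0$. Its deficit is $3\cdot\mathbf 1$ throughout.

**Step 5: the stochastic algorithm.** By strictness, there is $r\in(0,1/2]$ such that, for each $l$, perturbing $\bar z_{l-1}$ by at most $2r$ preserves the minimizers used at the successor of $i^{(l)}$. The output there then changes by at most the size of the perturbation.

Suppose a configuration is within $r'\le2r$ of $\bar z_{l-1}$. By (P), move $l$ brings $i^{(l)}$ within $\chi r'$ of $\bar z_l(i^{(l)})$, where
$$\chi=\max_l\big\|\eta(t_l)+\gamma(\mathbf 1-\eta(t_l))\big\|<1.$$
Put $\varepsilon=(1-\chi)r/L$, and start the algorithm at $\bar z_0$. All deficits and inputs remain bounded by $2B_0$. We may thus replace the infinite durations by finite ones, changing the result of each move by at most $\varepsilon/2$.

Replace move $l$ by a phase of $\lceil t_l/\alpha\rceil$ iterations. In this phase, sample $i^{(l)}$ with probability $1-\delta$ and a uniform pair otherwise. Repeat the $L$ phases periodically, and put $d_0=\delta/(|\mathcal S||\mathcal A|)$.

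By (4), the increment of $z(i)$ in phase $l$ is the sum of three terms:

- $\alpha(Bu-Az)$ if $i=i^{(l)}$, and zero otherwise;
- a drift of norm at most $C\alpha\delta$;
- a martingale difference of norm at most $C\alpha$.

By Azuma's inequality, all partial sums of the last two terms within a phase are at most $C_1\delta$, outside an event of probability $Ce^{-c\delta^2/\alpha}$. The constants do not depend on $\delta$ or $\alpha$.

Suppose this holds, $C_1\delta\le\varepsilon$, and the phase starts within $2r-\varepsilon$ of $\bar z_{l-1}$. Pairs other than $i^{(l)}$ move by at most $C_1\delta$. So the minimizers at the successor do not change, and the input of $i^{(l)}$ varies by at most $C_1\delta$. By the discrete Grönwall inequality, $z(i^{(l)})$ stays within $C_2(\delta+\alpha)$ of the flow generated by its initial deficit and input.

Fix $\delta$ and then $\alpha_0$ small enough. Each phase then agrees with its ideal move, applied to the actual starting configuration, up to $\varepsilon$ in every pair.

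If a round starts within $r$ of $\bar z_0$, its deviation after $l$ phases is at most $r+l\varepsilon\le2r$. Every pair is moved, so the final deviation is at most $\chi r+L\varepsilon=r$. The argument therefore repeats in every round.

Throughout, $z(i_*)$ stays within $2r\le1$ of $3\cdot\mathbf 1$. This includes its own phase, in which its initial deficit and input are both within $2r-\varepsilon$ of $3\cdot\mathbf 1$. A union bound over at most $k$ phases proves (7). ∎

### A.5 Proof of Theorem 1

For the fair coin, apply Proposition 1 and Lemma 2 with $\gamma_0=(1+\gamma)/2$.

Let $p_1>p_2$. The function $\Gamma$ is continuous, tends to $0$ as $\gamma\to0$, and tends to infinity as $\gamma\to1$. So $\Gamma=1$ has a solution. By Proposition 1 and Lemmas 2 and 3, part (a) holds below every solution and part (b) holds above it. The two conclusions are incompatible, so the solution is unique. ∎

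We now verify the statements following the table. Since $\Gamma<\gamma^2(1+X(2+X))=X^2$, we have $\gamma_c>1/2$. As $p_1\to1$, $\Gamma$ tends pointwise to $X^2$, so $\gamma_c\to1/2$.

At $\gamma=\gamma_c$, Step 1 of Appendix A.2 and $\mu\le\lambda$ give
$$b\lambda\le bX\le b\lambda+\gamma^{-2}-1,\qquad\text{where}\quad 2b\lambda=\sqrt{1-\gamma^2+\gamma^2b^2}-b .$$
As $b\to0$, the first inequality forces $\gamma_c\to1$. Both inequalities then give $bX=\frac12\sqrt{1-\gamma_c^2}+O(b+1-\gamma_c)$. Since $X\to\infty$, this yields $2b^2\sim(1-\gamma_c)^3$.

### A.6 Proof of Proposition 2

We use the reference-filter method of Lee (2026) and Anonymous (2027), with a diagonal filter. Put $\ell=\log(4|\mathcal S||\mathcal A|)$. Since $\mathcal E_k\le\sqrt{W_{\max}}$, we may assume $4\alpha\ell\le1$.

Let $\Lambda=\operatorname{diag}(p_1D,p_2D)$, $y_0=0$ and $y_{k+1}=(I-\alpha\Lambda)y_k+\alpha w_k$. The coordinate $(j,i)$ of $w_k$ is bounded by $2\sqrt{W_{\max}}$ and has conditional variance at most $p_jd(i)W_{\max}$.

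Using $e^s\le1+s+s^2$ for $|s|\le1$ and summing a geometric series, each coordinate $y$ of $y_k$ satisfies
$$\mathbb Ee^{ty}\le e^{t^2\alpha W_{\max}}\qquad\text{whenever }2\alpha|t|\sqrt{W_{\max}}\le1.$$
Take $t=\pm\sqrt{\ell/(\alpha W_{\max})}$, sum over coordinates, and apply Jensen's inequality. This gives $\mathbb E\|y_k\|\le2\sqrt{\alpha W_{\max}\ell}$.

Finally,
$$x_{k+1}-y_{k+1}=H_k(x_k-y_k)+(H_k-I+\alpha\Lambda)y_k,$$
and $\|H_k-I+\alpha\Lambda\|\le3\alpha\gamma p_1d_{\max}$. Unroll this recursion, apply the product bound pathwise, and take expectations. ∎

## B Analysis of the Tracking Variants

### B.1 Proof of Theorem 2(a) and (b)

The output is now a scalar: $v^1$ for AT-DQ and $v^2$ for AGT-DQ. The proof of Lemma 1 gives (4), with the same bounds, for
$$A=\begin{pmatrix}1&0\\-\tau&\tau\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix}.$$
Property (P) holds, and
$$\eta^1(t)=e^{-t},\qquad\eta^2(t)-\eta^1(t)=\frac{e^{-t}-e^{-\tau t}}{\tau-1}.$$
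The difference, read as $te^{-t}$ when $\tau=1$, increases to $\theta=\tau^{\tau/(1-\tau)}$ at a time $t_*$ and then decreases to zero. By Lemmas 2 and 3, it suffices to show that $U_0=[0,1]$ is a tight certificate for $1/(1+\theta)$.

Since $e^{-At}B=-\eta'(t)$, the set $K_0$ lies in $[0,1]^2$ and contains $0$ and $\mathbf 1$. On it, $z^2-z^1$ has maximum $\theta$ and minimum $-\theta$. This gives (C1).

For AT-DQ, a menu with deficits in $K_0$ satisfies $0\le v^1\le\zeta^1_{a_1}+\theta\le1+\theta$. This is (C2).

For (C3), note that $K_0+\mathbb R_+\mathbf 1$ contains the triangle with vertices $0$, $\mathbf 1$ and $(1,1+\theta)$. For each $v\in(0,1+\theta)$, the interior of this triangle contains a level $(t,v)$ with $t<1$. As in Appendix A.2, this level belongs to an action with deficit in $\operatorname{int}K_0$. Adding a reserve with deficit in $\operatorname{int}K_0$ near $\mathbf 1$ gives a strict menu with output $v$.

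For AGT-DQ, exchange the two components in the last two paragraphs. ∎

### B.2 Proof of Theorem 2(c)

With a fixed distribution we cannot pause the updates of a pair. Instead we use many actions that reach the maximal lag at different times.

Fix $n\ge1$ and $\theta'\in(0,\theta)$ with $\varrho=\gamma(1+\theta')>1$. For small $\delta>0$, let $T=(n+1)/\delta$ and $\mathcal T=\delta\mathbb Z\cap[0,T]$. Below, $o(1)$ refers to $\delta\to0$ with $n$ fixed, uniformly over states and times.

**The MDP.** Transitions are deterministic and rewards are minus the gaps. Each pair receives a rate $\nu(i)>0$. We set $d=\nu/\bar\nu$, where $\bar\nu=\sum_i\nu(i)$, and assign iteration $k$ the time $\alpha k/\bar\nu$.

There is an absorbing state with zero gaps, zero initial deficits and unit rates. The other states are $(j,w)$, for $0\le j\le n$ and $w\in\mathcal T$.

State $(0,w)$ has three zero-gap actions leading to the absorbing state. Their rates are $\delta^2,2\delta^2,3\delta^2$, and their initial deficits are
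$$(1,1),\qquad\big(e^{\delta^2(w-t_*)},0\big),\qquad\big(e^{\delta^2(2w-t_*)},1\big).$$

State $(j+1,w)$ has the following actions, all with zero initial deficits:

- one *fast* action leading to $(j,w)$, with rate $\delta^{-2}$ and zero gap;
- for each $w'\in\mathcal T$, one *slow* action leading to $(j,w')$, with rate $1$ and gap $\gamma\varrho^j(1+\theta'-\eta^2(t_*))>0$.

Duplicate actions as needed to equalize the action sets. Then $V^*=0$ and $\mathcal E_0=1+o(1)$.

An output is at most three times the largest deficit of its menu in absolute value. Each deficit component is an average of initial values and past inputs. Hence all deficits and outputs are bounded by a constant depending only on $n$.

For fixed $\delta$, Azuma's and Grönwall's inequalities give the following with probability tending to one as $\alpha\to0$. On $[0,T]$, every deficit stays within $\delta^4$ of the solution of the linear equation $\dot z=\nu(i)(Bu-Az)$, driven by the input $u$ that the pair actually receives. We work on this event.

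**Claim.** *Let $t\in[j/\delta,T]$ be at distance at least $(j+1)\delta$ from both $w-t_*$ and $w$. Then the output of $(j,w)$ at time $t$ is $o(1)$ if $t\in[w-t_*,w]$, and $\varrho^j+o(1)$ otherwise.*

For $j=0$, the first components of the three solutions have logarithms
$$-\delta^2t,\qquad\delta^2(w-t_*-2t),\qquad\delta^2(2w-t_*-3t).$$
They are minimal before, inside and after $[w-t_*,w]$, respectively. At the stated times the margin is at least $\delta^3/2$, which exceeds $2\delta^4$. The second components move by $O(\delta)$ on $[0,T]$. This proves the claim for $j=0$.

Assume the claim for $j$, and let $t\ge(j+1)/\delta$. Let $\phi$ be the bounded solution of $\dot\phi=Bu-A\phi$ on $\mathbb R$ whose input is $0$ on $[-t_*,0]$ and $1$ elsewhere. Its first component equals $1$ up to time $-t_*$, decreases strictly until time $0$, and then increases strictly. Moreover, $\phi(0)=\eta(t_*)$.

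The claim determines the input of the slow action $w'$ on $[j/\delta,t]$, except on a set of length $O(\delta)$. Its deficit at time $t$ is therefore $\gamma\varrho^j\phi(t-w')+o(1)$.

Some grid point lies within $\delta$ of $t$. So any slow action with minimal first component has $t-w'=o(1)$, and its level is
$$\gamma\varrho^j\,(1+\theta'-\theta,\ 1+\theta')+o(1).$$

Now let $t$ also be at distance at least $(j+2)\delta$ from $w-t_*$ and $w$. The input of the fast action has been constant up to $o(1)$ on $[t-\delta,t]$. Its deficit is thus $o(1)$ inside $[w-t_*,w]$, and $\gamma\varrho^j\mathbf 1+o(1)$ outside.

Since $0<1+\theta'-\theta<1$, the fast action is selected inside the interval and a slow action outside. The respective outputs are $o(1)$ and $\varrho^{j+1}+o(1)$. This completes the induction.

At time $T$, the fast action of $(n,0)$ has deficit $\gamma\varrho^{n-1}\mathbf 1+o(1)$. Choose $n$ with $\gamma\varrho^{n-1}>L$, and then $\delta$ small. The assertion follows with $t=\bar\nu T$. ∎
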